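# Semi-parametric exponential family PCA of fixed rank: Polynomial-time learning for diffuse or bounded latent distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-parametric exponential family PCA models binary, count and real valued data as a mixture of product distributions. The natural parameters lie in an unknown $\ell$-dimensional plane, and their distribution is non-parametric. The model is usually fitted by EM, which may stop at a local maximum. We show that for fixed $\ell$ it can be learned in polynomial time under either of two assumptions: the latent distribution is diffuse at an inverse polynomial scale, with polynomially bounded support and conditional means; or it is arbitrary, and each natural parameter stays within a constant of a given offset. No separation, eigengap or incoherence condition is used. From unlabelled data the algorithm builds polynomially many sets, some of which form an approximately sufficient representation. This gives density estimation in total variation and, with labelled samples, nearly Bayes optimal prediction of any label that depends on the data through the latent variable. The algorithm does not return the plane itself. Without any assumption, a representation of polynomial size cannot be learned even for $\ell=2$.

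**Keywords.** Dimensionality reduction, Latent variables, Exponential family, Non-parametric prior, Sufficient statistics, Polynomial-time learning.

## 1 Introduction

The purpose of dimension reduction is to shorten an observation while keeping what it says about the population it came from. Latent variable models make this precise, since what should be kept is the posterior distribution of the latent variable.

Sajama and Orlitsky [SO04] proposed semi-parametric PCA (SP-PCA), which combines exponential family noise, a low dimensional plane of natural parameters and a non-parametric latent distribution. They proved that maximum likelihood is consistent when the latent distribution has bounded support. Their experiments suggested that the fitted model predicts unseen data well and keeps populations apart. However, their EM algorithm is only guaranteed to approach stationary points. This leaves open whether an efficient procedure can deliver either benefit.

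For Gaussian noise, ordinary PCA finds the plane. Binary data are harder, for three reasons.

- The conditional means lie on a curved surface, so the covariance matrix does not have rank $\ell$.
- Each bit is seen once. Two observations can carry different information about the latent variable and still predict every other coordinate in the same way.
- A discrete approximation of the latent distribution can need $d^{\Omega(\ell)}$ components in dimension $d$. General mixtures of that many product distributions encode noisy parities of logarithmic size.

We give an algorithm that runs in time polynomial in $d$ and the inverse accuracy, for each fixed $\ell$. It applies to diffuse latent distributions of polynomial range (Assumption 1) and to arbitrary latent distributions of bounded range (Assumption 2).

The main idea is that the second difficulty can occur in only a few places. Among any $\ell+1$ disjoint blocks of coordinates, there is one on which observations that look alike really are alike, provided the posterior is not concentrated near a hyperplane. The coordinates can therefore be cut at $\ell$ places so that merging look-alike observations is safe on every piece, and all choices of cuts can be tried.

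Section 2 sets up the model and the notion of representation. Section 3 gives the algorithm and the guarantees, Section 4 discusses earlier work, and Section 5 gives examples, including the impossibility result. Section 6 concludes. The main proofs are in the appendices.

## 2 Semi-parametric PCA

### 2.1 The constrained mixture model

A latent vector $a\in\mathbb R^\ell$ is drawn from an unknown distribution $G$ and determines
$$\theta=\theta(a)=aV+b .$$
The $\ell\times d$ matrix $V$ and the vector $b$ are unknown. We scale $a$ so that the operator norm of $V$ is at most one. No lower bound on its singular values is assumed.

**Conditional distribution.** Given $a$, the coordinates $x_1,\dots,x_d$ are independent, and $x_j$ has density $\exp(\theta_jx_j-\psi_j(\theta_j))$ with respect to a base measure. Each coordinate is of a known type: Bernoulli, Poisson or unit variance Gaussian. Its mean is $g_j(\theta_j)=\psi_j'(\theta_j)$. We write $P_a$ or $P_\theta$ for the product distribution, $P=\int P_a\,dG$ for the distribution of the data, and $p_a,p$ for their densities. The same symbols denote marginals.

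**Latent distribution.** For a given $B\ge1$ we use one of two assumptions.

**Assumption 1 (diffuse).** On the support of $G$ we have $|a|\le B$ and $|g_j(\theta_j)|\le B$ for all $j$. Further, $G$ is an arbitrary mixture of distributions, each of which is supported on a ball of radius at least $1/B$ and has there a density with $B$-Lipschitz logarithm.

**Assumption 2 (bounded).** On the support of $G$ we have $|\theta_j-o_j|\le B$ for all $j$. The given offset $o_j$ is arbitrary for binary coordinates, at most $0$ for counts, and $0$ for real coordinates.

Assumption 1 allows exponentially small probabilities and any number of modes. Assumption 2 allows atoms, and distributions concentrated on curves. Both survive the deletion of coordinates.

### 2.2 The low dimensional representation

Let $G_x$ be the posterior of $a$ given an observation $x$ of some of the coordinates, and $G_c$ the posterior given that this observation lies in a set $c$. For a set $A$ of coordinates, $G_{x_A}$ depends on $x_A$ only through the sufficient statistic [BK99]
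$$y(x_A)=\sum_{j\in A}x_jv_j\in\mathbb R^\ell ,$$
where $v_j$ is the $j$th column of $V$. The algorithm does not know $y$.

The information lost by reporting only that $x\in c$ is measured by
$$\Delta(c)=\int_c \mathrm{TV}(G_x,G_c)\,dP(x).$$

**Definition.** The *loss* of a finite family $\mathcal C$ of sets is
$$\mathrm{loss}(\mathcal C)=\min_{\mathcal C'\subseteq\mathcal C}\Big\{P\Big(x\notin\bigcup\mathcal C'\Big)+\sum_{c\in\mathcal C'}\Delta(c)\Big\}\le 1 .$$

The minimum over subfamilies cannot be avoided. If the data are independent fair bits, any one of them could be a noisy copy of a latent bit, and unlabelled data cannot say which.

## 3 Model estimation

We count elementary operations on real numbers at unit cost.

### 3.1 Algorithm for covering the data

Let $\ell\geq1$. Let $N$ be a sufficiently large number that bounds $d$, the diameter of the support of $G$, and the absolute conditional means. The *box* is the set where all $|x_j|\le N^2$. We divide $[-N^2,N^2]$ into *bins* of length $\delta$.

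The parameters $\kappa$ and $\delta$ are fixed negative powers of $N$, and
$$\tau=\delta^{15\ell^2},\qquad \alpha=\delta^{11/4}.$$
The procedure may also be given a *reference* distribution $Q$ from which it can sample. Hats denote estimates from fresh samples, with additive error at most $\tau^{\ell+3}$ unless another accuracy is stated.

For each interval $A$ of coordinates, the procedure builds a subset $U_A$ of the box and at most $N^\ell$ partitions of $U_A$. Their parts are called *cells* and form a family $\mathcal K_A$. For a single coordinate, the cells are the bins.

Stage $h=1,\dots,d-1$ applies Steps 1–4 to all intervals of length at most $h$, and then builds the intervals of length $h+1$. Discarding a point in Steps 1–4 does not alter $U_A$ or $\mathcal K_A$.

**Step 1: screening.** Reject $c\in\mathcal K_A$ if one of the following holds.

- (i) $\hat P(c)<\tau$.
- (ii) $\hat P(c\times e)>\hat P(c)(\hat P(e)+\tau^\ell)/\kappa$ for some product $e$ of at most $\ell$ cells, on intervals disjoint from each other and from $A$.
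- (iii) A reference is given and $\hat Q(c)<\kappa\hat P(c)$.

Accept the other cells. Discard every point of $U_A$ that lies in a rejected cell, and call the remaining set $U'_A$.

**Step 2: local features.** For an accepted cell $c$, put $\nu_c=1_{c\cap U'_A}P/\hat P(c)$. Let $m(x)$ be the vector of monomials of degree at most two, and let $\Sigma_c=\int mm^{\top}d\nu_c$. Estimate $\Sigma_c$ to obtain a matrix $H_c$ with
$$\Sigma_c+\delta^6I\preceq H_c\preceq\Sigma_c+3\delta^6I ,$$
and set $\phi_c=H_c^{-1/2}m$. Discard $x$ if $|\phi_c(x)|^2>1/\kappa$ for some cell $c$ containing it.

**Step 3: profiles.** A *test* for $A$ is a function
$$t=\prod_{i=1}^{\ell}\frac{\varphi_i(x_{A_i})\,1\{x_{A_i}\in c_i\cap U'_{A_i}\}}{\hat P(c_i)} .$$
Here $A,A_1,\dots,A_\ell$ are disjoint intervals, $c_i\in\mathcal K_{A_i}$ is accepted, and $\varphi_i$ is a component of $\phi_{c_i}$. Each accepted $c\in\mathcal K_A$ predicts $t$ by
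$$\hat f_{c,t}(x)=\phi_c(x)\cdot\hat E[\,t\,\phi_c\,1_{c\cap U'_A}]/\hat P(c).$$

For every triple $c,c',t$, let $D$ be the set of remaining points of $c\cap c'$ at which $\hat f_{c,t}-\hat f_{c',t}>4\alpha$. Let $M$ be the number of triples, and estimate $P(D)$ to within $\delta/(2M)$.

- If the estimate is below $\delta/M$, discard $D$.
- Otherwise estimate $E[t-\hat f_{c,t}\mid D]$ and $E[t-\hat f_{c',t}\mid D]$ to within $\alpha/4$. Call a cell *refuted* if its estimate exceeds $3\alpha/2$ in absolute value.

The *profile* of a remaining point is the vector of predictions made by the first unrefuted cell containing it. If there is no such cell, discard the point.

**Step 4: classes.** Draw $\delta^{-6\ell}$ samples and take as centres those whose restriction to $A$ is a remaining point. Assign each remaining point to the first centre whose profile is within $11\alpha$ of its own in every entry. Discard it if there is none. The points assigned to one centre form a *class*.

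**Step 5: extension.** Let $A$ have length $h+1$. Put $x$ in $U_A$ if the following two conditions hold.

- Its restriction to every proper subinterval has a class.
- $\hat P(c_0\times\dots\times c_\ell)\ge\kappa\prod_i\hat P(c_i)$ whenever $A_0,\dots,A_\ell$ are disjoint subintervals and $x_{A_i}\in c_i\in\mathcal K_{A_i}$.

For each $S\subseteq A$ with $1\le|S|\le\ell$, partition $U_A$ by the bins of the coordinates in $S$ and the classes on the maximal intervals of $A\setminus S$. These partitions define $\mathcal K_A$.

#### 3.1.1 Computational complexity

When $\delta\le N^{-4}$, each partition has at most $\delta^{-6\ell(\ell+1)-2\ell}\le\delta^{-14\ell^2}$ cells, at every stage. There are therefore polynomially many estimates, each of the mean of a polynomially bounded function. The cells containing a given $x$ are found stage by stage, storing the results for all intervals. Time and sample size are $\delta^{-O(1)}$, with an exponent depending only on $\ell$.

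### 3.2 Guarantees

**Theorem 1.** *Fix $\ell$ and let $0<\epsilon\le1/2$. There is an algorithm that uses unlabelled samples from $P$ and outputs a family $\mathcal C$ of sets with $E\,\mathrm{loss}(\mathcal C)\le\epsilon$. Its sample size, its running time, the size of $\mathcal C$ and the time to list the sets containing a given point are at most*

- *(a) $(dB/\epsilon)^{C(\ell)}$ under Assumption 1;*
- *(b) $(d/\epsilon)^{C(\ell,B)}$ under Assumption 2.*

Part (a) uses one run of the covering procedure (Appendix A). Under Assumption 2 the posterior may collapse onto a hyperplane as coordinates are read. The algorithm for part (b) uses learned references to cover the data up to that point, and then calls itself with latent dimension $\ell-1$ (Appendix C).

**Corollary 2.** *Under either assumption, the following can be done with time and sample bounds of the same form as in Theorem 1.*

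- *(a) Let $z\in[0,1]$ be any label that is independent of $x$ given $a$. From labelled samples, compute $\hat f$ with $E|\hat f(x)-E[z\mid x]|\le\epsilon$.*
- *(b) From unlabelled samples, compute a distribution $\tilde P$ with $E\,\mathrm{TV}(\tilde P,P)\le\epsilon$, which can be evaluated and sampled within the same time bound.*

For a binary label, thresholding $\hat f$ at $1/2$ gives expected error within $2\epsilon$ of the Bayes error. Thus populations that differ in their latent distributions are separated almost as well as if the model were known. The proof is in Appendix B.

## 4 Relation to past work

Exponential family PCA is due to Collins, Dasgupta and Schapire [CDS02], and the non-parametric latent distribution was added in [SO04]. For binary data the model is the multidimensional logistic item response model. Cui and Xu [CX26] study how far its parameters are determined when the latent distribution is flexible. Our guarantees do not require the parameters to be determined.

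The closest algorithmic results concern mixtures of $k$ discrete product distributions. The algorithms of Feldman, O'Donnell and Servedio [FOS08] and of Chen and Moitra [CM19] have exponents $O(k^3)$ and $O(k^2)$. They need no boundedness assumption, but are polynomial only for constant $k$. Here the number of components may be infinite, and the exponent is governed by the dimension they span.

Koehler, Lee and Vuong [KLV24] learn approximately low rank Ising models, using pseudolikelihood for a quadratic log density. In SP-PCA the quadratic is replaced by an unknown function of unknown linear statistics. Golowich, Liu and Shetty [GLS25] learn sequence models under a different low rank condition on logits, using queries in place of samples.

For spherical Gaussian mixtures, polynomial-time density estimation is known for means in a small ball [DK24] and in general [DD26]. We claim nothing new for density estimation when all coordinates are Gaussian. The main case here is that of binary and mixed data.

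Several ingredients are borrowed. Merging observations with similar predictions is the state merging method for probabilistic automata [RST98]. Abstaining at points of high leverage is used in learning with abstention [LLW08]. Step 3 is a variant of the Scheffé tournament [DL01], and Lemma 5 is a multicalibration argument [HKRR18]. The bound for rule (ii) uses the Shtarkov sum [Sht87], and the references come from the usual bound on the cumulative risk of Bayes prediction [Bar87].

## 5 Examples

### 5.1 Gaussian and smoothed latent distributions

Consider binary data with $a=a_0+sZ$. Here $Z$ is standard normal, $a_0$ is independent of $Z$ with any distribution on $|a_0|\le B_0$, and $1/B_0\le s\le B_0$.

Conditioning on $|Z|\le T$ gives Assumption 1 with $B=2TB_0$. Take $T$ to be a large multiple of $dB_0/\epsilon$. The conditioning then changes the joint law by at most $e^{-T^2/4}$, which is negligible by Lemma 6. Theorem 1(a) and Corollary 2 therefore hold with bounds $(dB_0/\epsilon)^{C(\ell)}$.

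This includes logistic factor analysis with a Gaussian prior. It also includes the Ising models $p(x)\propto\exp(b\cdot x+s^2|y(x)|^2/2)$, for which $a=s^2y(x)+sZ$.

### 5.2 Some assumption is needed

**Proposition 3.** *Fix $q\ge1$. Suppose a procedure uses a number of samples depending only on $d$ and $q$, outputs at most $n$ sets, and has expected loss at most $2^{-q-3}$ on every binary model with $\ell=2$. Then $n\ge d^{\,q-o(1)}$ as $d\to\infty$.*

*Proof.* Choose a set $J=\{j_1,\dots,j_q\}$ of coordinates. For $t=0,\dots,q$ define a component by
$$\theta^{(t)}_{j_i}=K^{\,i-t+1/2}\,(i-t-\tfrac12),\qquad \theta_j^{(t)}=0\quad(j\notin J).$$
These vectors lie in the span of $(K^i)_i$ and $(iK^i)_i$. Give component $0$ weight $2^{-q}$, and component $t\ge1$ weight $2^{t-q-1}$.

As $K\to\infty$, component $0$ becomes uniform on $E=\{x_j=1\text{ for all }j\in J\}$. Component $t\geq 1$ becomes uniform on $\{x_{j_t}=0,\ x_{j_i}=1\text{ for }i>t\}$. These subcubes partition the cube. In the limit the data are uniform, whatever $J$ is, and they determine $t$. By Lemma 6 the guarantee holds in the limit too. So for each $J$ the loss is at most $2^{-q-2}$ with probability at least $1/2$.

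If $P(E\mid c)=\rho$, then $\Delta(c)\ge2\rho(1-\rho)P(c)$. When $\rho\le3/4$ this is at least $P(c\cap E)/2$. Hence, when the loss is at most $2^{-q-2}$, the sets with $\rho>3/4$ cover mass at least $2^{-q-1}$. One of them has $P(c)\ge2^{-q-1}/n$, and on it every $j\in J$ satisfies $P(x_j=1\mid c)>3/4$.

By subadditivity of entropy and Pinsker's inequality, a set $c$ has at most $8\log(1/P(c))$ such coordinates. Averaging over $J$ gives
$$n\big(8\log(2^{q+1}n)\big)^q\ge\tfrac12\binom dq .\qquad\blacksquare$$

## 6 Conclusions

For fixed latent dimension, and under either Assumption 1 or Assumption 2, the two goals of SP-PCA can be met in polynomial time: estimating the density and keeping populations apart.

The exponents are large, so this is a result about tractability and not a practical replacement for EM. The output is not itself an SP-PCA model. We do not know whether the bound of Theorem 1(a) holds for arbitrary latent distributions of polynomial range. Proposition 3 concerns representations, and does not exclude polynomial-time density estimation without any assumption.

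## A Analysis of the covering procedure

### A.1 Preliminaries

For $a$ in the support of $G$, the complement of the box has $P_a$-probability at most $e^{-N}$. On the box, $\log p_a(x_A)$ is $N^3$-Lipschitz in $a$ on the convex hull of the support, since its gradient is $\sum_{j\in A}(x_j-g_j(\theta_j))v_j$.

Divide the support into at most $k=N^{6\ell}$ *pieces* of diameter at most $N^{-4}$. Then
$$p_a(x_A)\le 2p_{a'}(x_A)\quad\text{for $a,a'$ in one piece and $x_A$ in the box.}\tag{1}$$

Write $r_x=dG_x/dG=p_a(x)/p(x)$ and $r_c=dG_c/dG$. If $x,x'$ are observations of the same coordinates and $u=y(x)-y(x')$, then
$$r_x(a)=r_{x'}(a)\Big/\int e^{(a'-a)\cdot u}\,dG_{x'}(a').\tag{2}$$
In particular $\log(r_x/r_{x'})$ is affine in $a$ with slope $u$, and has absolute value at most $N|u|$ on the support.

Call a cell $c$ *tight* if $y(c)$ has diameter at most $5\ell\delta$, and put $\xi=5\ell N\delta$. For $x$ in a tight cell $c$,
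$$e^{-\xi}\le r_x/r_c\le e^{\xi},\qquad \mathrm{TV}(G_x,G_c)\le\xi .\tag{3}$$
The same holds after conditioning on other coordinates, since that only changes the prior.

Call a distribution on $\mathbb R^\ell$ *$s$-spread* if, for every hyperplane, it gives mass at least $s$ to the points at distance at least $s$ from it.

**Proposition 4.** *There is a constant $C_\ell$ such that the following holds with probability at least $1-e^{-N}$ when $\kappa\le1/N$ and $\delta\le\kappa^{C_\ell}$. Suppose that*

*(S) $G_z$ is $\delta^{1/8}$-spread whenever $z=(z_0,\dots,z_\ell)$ consists of points of tight cells that lie on disjoint intervals and are accepted in the same stage.*

*Then every point of every $U_A$ lies in a tight cell of $\mathcal K_A$. The points of the box outside $U_{\{1,\dots,d\}}$ lie in $E_1\cup E_2$, where $P(E_1)\le N^{C_\ell}\kappa$ and $Q(E_2)\le N^{C_\ell}\kappa$. If no reference is given, $E_2$ is empty.*

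By Hoeffding's inequality we may assume that all estimates have their stated accuracy. In the proof, $\Gamma$ denotes a quantity bounded by $\kappa^{-C}$, with $C$ depending only on $\ell$. It may change from line to line. We choose $C_\ell$ so that each of its finitely many occurrences is at most $\delta^{-1/4}$.

The proof is by induction on the stage. Bins are tight. In Sections A.2–A.4 we fix a stage and assume the first assertion for the intervals already built. Every point of $U'_A$ then lies in a tight accepted cell.

### A.2 The dependence between intervals is bounded

For observations $z_0,\dots,z_\ell$ on disjoint intervals, define
$$R(z_0,\dots,z_\ell)=\frac{p(z_0,\dots,z_\ell)}{\prod_ip(z_i)}=\int\prod_i r_{z_i}\,dG .$$

An accepted cell satisfies $P(c)\ge\tau/2$. By rule (ii), it also satisfies $P(c\times e)\le2P(c)(P(e)+\tau^\ell)/\kappa$. Induction on the number of factors gives $P(\prod_i c_i)\le\Gamma\prod_iP(c_i)$ for up to $\ell+1$ accepted cells on disjoint intervals. By (3),
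$$R(z_0,\dots,z_\ell)\le\Gamma\quad\text{if each $z_i$ lies in a tight accepted cell.}\tag{4}$$
This bound does not use (S).

### A.3 Points of one class look alike

Let $c\in\mathcal K_A$ be tight and accepted. Fix $z_i\in U'_{A_i}$ on $\ell$ further disjoint intervals, and put $f(x)=R(x,z_1,\dots,z_\ell)$. Expand (2) to second order about a point of $c$, and use (4). On $c$ this gives
$$f=\beta\cdot m+e,\qquad |\beta|\le\Gamma,\qquad |e|\le\Gamma\delta^3 .$$

The measure $\nu_c$ has mass at most $2$, and $\int\phi_c\phi_c^{\top}d\nu_c\preceq I$. With $F=H_c-\Sigma_c$,
$$\phi_c(x)\cdot\int\phi_cf\,d\nu_c-f(x)=-\phi_c(x)\cdot H_c^{-1/2}F\beta+\phi_c(x)\cdot\int\phi_ce\,d\nu_c-e(x).$$
Since $0\prec F\preceq H_c$, we have $|H_c^{-1/2}F\beta|^2\le\beta^\top F\beta\le3\delta^6|\beta|^2$. Also $|\int\phi_ce\,d\nu_c|\le\sqrt2\sup|e|$. Hence, at **every** $x\in c$ that remains after Step 2,
$$\Big|\phi_c(x)\cdot\int\phi_cf\,d\nu_c-f(x)\Big|\le\Gamma\delta^3 .\tag{5}$$

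For a test $t$, put
$$f_t(x)=E[t\mid x_A=x]=\int R(x,z_1,\dots,z_\ell)\prod_i\varphi_i(z_i)\,d\nu_{c_i}(z_i).$$
This is a signed mixture, of total mass at most $2^{\ell/2}$, of functions to which (5) applies. A tight accepted cell therefore predicts $f_t$ to within $\alpha$ at all its remaining points, and is never refuted.

If a set $D$ is not discarded in Step 3, its two conditional means differ by more than $4\alpha$, so one of its two cells is refuted. At a point that remains after Step 3, every unrefuted cell therefore agrees with a tight one to within $4\alpha$. So profiles are correct to within $5\alpha$, and two points $x,x'$ of one class satisfy
$$|f_t(x)-f_t(x')|\le32\alpha\quad\text{for all tests }t.\tag{6}$$

Now let $z_1,\dots,z_\ell$ be any points that remain after Step 2, on intervals disjoint from each other and from $A$. Choose tight cells $c_i\ni z_i$, and apply (5) to $R(x,z_1,\dots,z_\ell)$ in each variable $z_i$ in turn. The functional $f\mapsto\phi_{c_i}(z_i)\cdot\int\phi_{c_i}f\,d\nu_{c_i}$ has norm at most $\sqrt{2/\kappa}$ on bounded functions. Thus, for $x\in U'_A$,
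$$\Big|R(x,z)-\sum_t\omega_t(z)f_t(x)\Big|\le\Gamma\delta^3,\qquad \sum_t|\omega_t(z)|\le\Gamma .$$
The coefficients $\omega_t(z)$ are products of components of the $\phi_{c_i}(z_i)$, and do not depend on $x$. With (6), this gives
$$|R(x,z)-R(x',z)|\le\Gamma\alpha\quad\text{for $x,x'$ in one class.}\tag{7}$$

### A.4 At most $\ell$ disjoint intervals are misleading

Let $A$ be a new interval and $x\in U_A$. Call a proper subinterval $A'$ *bad* if the class of $x_{A'}$ contains a point $x'$ with $|y(x')-y(x_{A'})|>\delta$. We claim that there are no $\ell+1$ disjoint bad intervals.

Suppose $A_0,\dots,A_\ell$ are disjoint and bad. Let $x_i=x_{A_i}$, and let $x'_i$ be the corresponding witnesses. A *vertex* is a choice of $x_i$ or $x_i'$ for each $i$.

By Step 5 and (3), $R(x_0,\dots,x_\ell)\ge2^{-\ell-2}\kappa$. Changing one entry at a time and using (7), any two vertices $v,v'$ satisfy
$$|\log R(v)-\log R(v')|\le\Gamma\alpha\le\delta^{5/2}.\tag{8}$$

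The function $L_i=\log(r_{x_i'}/r_{x_i})$ is affine in $a$, with slope $u_i=y(x_i')-y(x_i)$. These $\ell+1$ slopes in $\mathbb R^\ell$ are linearly dependent. Exchanging the names $x_i$ and $x_i'$ negates $L_i$ and preserves (8). After such exchanges and a renumbering, we have
$$\sum_i\omega_iL_i\equiv\sigma,\qquad 0\le\omega_i\le1,\qquad\omega_0=1,$$
for some constant $\sigma$. Exchanging all pairs if necessary, we may assume $\sigma\ge0$.

Let $v=(x_0,\dots,x_\ell)$ in the new names, and let $v^i$ be $v$ with $x_i$ replaced by $x_i'$. Then
$$\mathrm{KL}(G_v\|G_{v^i})=\log\frac{R(v^i)}{R(v)}-\int L_i\,dG_v .$$
Multiply by $\omega_i$ and sum. All the divergences are nonnegative, so
$$\mathrm{KL}(G_v\|G_{v^0})\le(\ell+1)\delta^{5/2}-\sigma\le(\ell+1)\delta^{5/2}.$$

On the other hand, $L=\log(dG_{v^0}/dG_v)$ is affine with slope of length greater than $\delta$. Apply (S) to the hyperplane $L=0$, and use $e^s-1-s\ge\frac13\min(1,s^2)$. This gives
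$$\mathrm{KL}(G_v\|G_{v^0})=\int(e^L-1-L)\,dG_v\ge\tfrac13\,\delta^{1/8}(\delta^{9/8})^2=\tfrac13\,\delta^{19/8}.$$
Since $19/8<5/2$, the two bounds are incompatible for large $N$. This proves the claim.

Now repeatedly choose the bad interval with leftmost right endpoint, put that endpoint in $S$, and delete all bad intervals containing it. The chosen intervals are disjoint, so $|S|\le\ell$, and $S$ meets every bad interval. If $S$ is empty, add any coordinate of $A$.

No maximal interval of $A\setminus S$ is bad. The cell of $x$ in the partition given by $S$ therefore has $y$-diameter at most $2(\ell+1)\delta+\ell\delta\le5\ell\delta$. This completes the induction. The diameter bound is the same at every stage, so errors do not accumulate.

### A.5 The discarded mass

Fix a stage and an interval. For each partition of that interval, the following bounds hold.

- Rule (i) rejects $P$-mass at most $2\tau\delta^{-14\ell^2}\le2\delta$.
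- Any other cell rejected by (ii) has $P(c\mid e)\ge P(c)/(2\kappa)$, and hence $P(c)\le2\kappa\sup_aP_a(c)$. By (1), $\sum_c\sup_aP_a(c)\le2k$. The rejected $P$-mass is at most $4k\kappa$.
- Any other cell rejected by (iii) has $Q(c)\le2\kappa P(c)$. The rejected $Q$-mass is at most $2\kappa$.
- Step 2 discards $P$-mass at most $2(d+1)^2\kappa$, by Markov's inequality.

Step 3 discards $P$-mass at most $2\delta$ in total.

For Step 4, cover the range of $y$ by at most $\delta^{-4\ell}$ cubes of diameter $\delta^3$. By (2) and (4), remaining points in one cube have values of $f_t$ within $\alpha$, and so have profiles within $11\alpha$. Cubes whose remaining points have mass below $\delta^{5\ell}$ contribute at most $\delta$. Each other cube receives a centre, except with probability $e^{-1/\delta}$.

In Step 5, fix $\ell+1$ intervals and one partition of each. A failing product of accepted cells has mass at most $2\kappa\prod_iP(c_i)$, so the total is at most $2\kappa$.

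If $x$ is in the box but not in $U_{\{1,\dots,d\}}$, take a shortest interval $A$ with $x_A\notin U_A$. Then one of the events above occurred in the stage that built $A$. There are $N^{O(\ell^2)}$ choices of stages, intervals and partitions. Put the events from rule (iii) in $E_2$ and the others in $E_1$. A union bound proves Proposition 4. $\blacksquare$

### A.6 Proof of Theorem 1(a)

Take $N\ge\max(d,2B,1/\epsilon)$ and use no reference. Consider one of the distributions mixed in Assumption 1, and let $\mathcal B$ be its ball. Given any observation in the box, its posterior has a $2N^3$-Lipschitz log density on $\mathcal B$.

For $a\in\mathcal B$ and $t=N^{-5}$, this density varies by a factor of at most $e$ on $(1-t)a+t\mathcal B\subseteq\mathcal B$. It is therefore at most $eN^{5\ell}/\mathrm{vol}(\mathcal B)$. A slab of half-width $s$ occupies a fraction $O(Ns)$ of $\mathcal B$. So its posterior mass is at most $1/2$ when $s=N^{-7\ell}$. The same bound holds for mixtures, and (S) follows if $\delta\le N^{-56\ell}$.

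Take $\kappa=N^{-C_\ell-2}$ and $\delta=\min(\kappa^{C_\ell},N^{-56\ell})$, and output $\mathcal K_{\{1,\dots,d\}}$. By (3), the sum of $\Delta$ over its tight cells is at most $N^\ell\xi$. By Proposition 4, the expected loss is at most
$$N^\ell\xi+N^{-2}+2e^{-N}\le\epsilon .\qquad\blacksquare$$

## B Prediction and density estimation

**Lemma 5.** *Let $z$ have bounded second moment, and let $f=E[z\mid x]$ take values in a known bounded interval $I$. Given a family $\mathcal C$ and $\zeta>0$, one can compute from labelled samples a function $\hat f$ with values in $I$ such that*
$$\int_c|\hat f-f|\,dP\le2\inf_{v}\int_c|f-v|\,dP+\zeta\qquad\text{for all }c\in\mathcal C .$$
*The cost is polynomial in $|\mathcal C|$, $1/\zeta$, the cost of testing membership, and the logarithm of the inverse failure probability.*

*Proof.* Start with a constant $\hat f$. For each $c\in\mathcal C$ and each $v$ in a grid of $I$ of mesh $\zeta/4$, put $\chi=1_c\,\mathrm{sign}(\hat f-v)$. Estimate $E[(\hat f-z)\chi]$ to within $\zeta/8$ by a median of means.

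If some estimate exceeds $3\zeta/8$, replace $\hat f$ by $\hat f-\zeta\chi/4$, clipped to $I$, and repeat. Each update lowers $E(\hat f-f)^2$ by at least $\zeta^2/16$, so there are $O(\zeta^{-2})$ updates. At termination,
$$\int_c|\hat f-v|\,dP=E[(\hat f-v)\chi]\le\zeta/2+\int_c|f-v|\,dP$$
for every $c$ and every grid point $v$. The triangle inequality and rounding of $v$ give the result. $\blacksquare$

**Lemma 6.** *Suppose two joint laws of $(a,x)$ are within $\gamma$ in total variation. If a procedure uses at most $n$ samples and outputs at most $n$ sets, its expected losses under the two laws differ by at most $6n\gamma$.*

*Proof.* Let $\mu$ be the joint law restricted to $x\in c$, with marginals $\mu_1,\mu_2$ and mass $|\mu|$. Then
$$2\Delta(c)=\big\|\mu-\mu_1\otimes\mu_2/|\mu|\big\|_1 .$$
Differentiating along a segment shows that $\mu\mapsto\mu_1\otimes\mu_2/|\mu|$ is $3$-Lipschitz on positive measures. So each $\Delta(c)$ changes by at most $4\gamma$. The uncovered mass changes by at most $\gamma$, and the law of the sample by at most $n\gamma$. $\blacksquare$

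**Proof of Corollary 2.** (a) Here $f(x)=\int E[z\mid a]\,dG_x$, so $\inf_v\int_c|f-v|\,dP\le\Delta(c)$. Apply Lemma 5 to the family from Theorem 1, and sum over a subfamily attaining the loss. This gives
$$\int|\hat f-f|\,dP\le2\,\mathrm{loss}(\mathcal C)+|\mathcal C|\zeta .$$
Use accuracy $\epsilon/4$ in Theorem 1, and take $\zeta=\epsilon/(4|\mathcal C|)$ and failure probability $\epsilon/4$ in Lemma 5.

(b) Take $N$ to be a large multiple of $dB/\epsilon$. Divide the values of $x_j$ in $[-N^2,N^2]$ into single integers, or into intervals of length $N^{-2}$ if $x_j$ is real. The indicator of each part is independent of $x_{<j}$ given $a$. Learn its conditional probability given $x_{<j}$ by part (a), with accuracy $N^{-7}$. Normalize these estimates, and spread the mass uniformly within each interval.

The density of a mixture of unit Gaussians has a derivative of $L^1$ norm at most one, so spreading costs at most $N^{-2}$. Each conditional distribution is thus estimated with expected total variation error $O(N^{-2})$ under $P$. Let $\tilde P$ be the product of the estimated conditionals. Coupling the coordinates one at a time bounds its expected error by $O(dN^{-2})\le\epsilon$. $\blacksquare$

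## C Bounded latent distributions

We prove Theorem 1(b) by induction on $\ell$, for all $B$ at once. For $\ell=0$, the whole space has loss zero. In this appendix, $C$ denotes constants depending only on $\ell$ and $B$.

Posterior densities depend on $a$ only through $\theta(a)$, so the loss does not depend on how the plane is parametrized. We use orthonormal coordinates, padded with zeros if the plane has dimension less than $\ell$. The support then has diameter at most $2B\sqrt d$, and any sufficiently large $N\ge d$ meets the requirements of Section 3.1. It suffices to obtain expected loss $C/N$ in time $N^{O(1)}$.

### C.1 Comparing components

Let $w_i=\psi_i''(o_i)\le1$ and
$$\|\theta-\theta'\|_j^2=\sum_{i\le j}w_i(\theta_i-\theta_i')^2 .$$
All three families satisfy $|\psi'''|\le\psi''$, so $e^{-|s|}w_i\le\psi_i''(o_i+s)\le e^{|s|}w_i$.

Let $\theta,\theta'\in o+[-B,B]^d$, and consider the first $j$ coordinates. For every $\beta>0$ there is a constant $K_\beta$, depending only on $\beta$ and $B$, such that for all events $E$,
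$$P_{\theta'}(E)\ge P_\theta(E)^{1+\beta}\exp(-K_\beta\|\theta-\theta'\|_j^2).\tag{9}$$
Indeed, with $q=1+1/\beta$,
$$\log E_{\theta'}(p_\theta/p_{\theta'})^q=\sum_{i\le j}\big[\psi_i(\theta_i'+q(\theta_i-\theta_i'))-q\psi_i(\theta_i)+(q-1)\psi_i(\theta_i')\big].$$
Taylor's theorem bounds this by a constant times $\|\theta-\theta'\|_j^2$, and Hölder's inequality gives (9). The lower bound on $\psi''$ similarly gives
$$\int\sqrt{p_\theta p_{\theta'}}\le\exp(-e^{-B}\|\theta-\theta'\|_j^2/8).\tag{10}$$

### C.2 The algorithm

Put $\pi=1/(Nk)$ and $\epsilon_1=N^{-\ell}\pi$. Let $\mathcal A$ be the algorithm for dimension $\ell-1$, bound $B+1$ and accuracy $\epsilon_1$. Let $n\ge1/\epsilon_1$ be a fixed power of $N$ that bounds all its resources. We enforce this bound on every input.

Set
$$\lambda=n^{-5},\qquad\Lambda=K\log n,\qquad\kappa=n^{-C_\ell-4}e^{-K_1\Lambda},$$
where $K=K(\ell,B)$ is sufficiently large and $K_1$ is the constant in (9) for $\beta=1$. The parameter $\delta$ is chosen last, as a sufficiently small power of $N$.

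Let $\mathcal C_0$ consist of the trivial cell on no coordinates. For $j=1,\dots,d$, do the following.

1. Apply Lemma 5 to $\mathcal C_{j-1}$ with label $x_j$, interval $g_j([o_j-B,o_j+B])$ and $\zeta=\delta/(1+|\mathcal C_{j-1}|)$. This gives an estimate $\hat f_j$ of $f_j=E[x_j\mid x_{<j}]$.
2. Draw $n^2$ samples. For each sample $x$, put $\vartheta_i=g_i^{-1}(\hat f_i(x_{<i}))$ for $i\le j$. Run the covering procedure on the first $j$ coordinates with reference $Q=P_\vartheta$.
3. Let $\mathcal C_j$ be the union of the resulting families $\mathcal K_{\{1,\dots,j\}}$.

Then, for each $j<d$ and $c\in\mathcal C_j$, draw $n^4|\mathcal C_j|$ samples. If at least $n$ have $x_{\le j}\in c$, run $\mathcal A$ on the remaining coordinates of the first $n$ of these. Output $\mathcal C_d$, together with all products $c\times c'$ where $c'$ is returned by the run for $c$.

The bounds on the size and evaluation time of $\mathcal C_j$ do not depend on $j$. The total cost is therefore $N^{O(1)}$. We may assume that all uses of Lemma 5 and Proposition 4 succeed, since their total failure probability can be made less than $1/N$.

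### C.3 The references are accurate enough

Call a piece *heavy* if its $G$-mass is at least $\pi$. The other pieces have total mass at most $1/N$. Fix a point of a heavy piece, with natural parameter $\theta^0$, and write $P_0,p_0,E_0$ for its distribution, density and expectation. By (1),
$$p\ge\pi p_0/2\quad\text{on the box.}\tag{11}$$

Let $W_j=\{a:\|\theta(a)-\theta^0\|_j^2\le\Lambda\}$. Let $J$ be the largest $j\in\{1,\dots,d\}$ such that
$$G\{a\in W_j:\mathrm{dist}(a,\Pi)\ge\lambda\}\ge\lambda\quad\text{for every hyperplane }\Pi,\tag{12}$$
or $J=0$ if there is none. The sets $W_j$ decrease, so (12) holds for $1\le j\le J$.

**Claim.** *Except with probability at most $de^{-n/5}$, each $\mathcal C_j$ with $j\le J$ contains a family $\mathcal T_j$ of tight cells that covers $P_0$-mass at least $1-N^{-2}$ and covers no point more than $N^\ell$ times.*

This is trivial for $j=0$. Suppose it holds for all indices below $j$.

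*The predictors are accurate under $P_0$.* For $i\le j$, (3) shows that $f_i$ varies by at most $C\xi$ on each cell of $\mathcal T_{i-1}$. Lemma 5 and (11) give
$$E_0|\hat f_i-f_i|\le CN^{-2}+\frac2\pi(\delta+CN^\ell\xi)\le\frac1N .$$

*Some reference is close to $\theta^0$.* Let $D_i$ be the KL divergence of the law of $x_i$ under $P_0$ from $P(x_i\in\cdot\mid x_{<i})$. Use the chain rule, bound $P$ below by the contribution of the heavy piece, and apply convexity of KL. This gives
$$\sum_{i\le j}E_0D_i\le\mathrm{KL}(P_0\|P)\le\log(1/\pi)+1 .$$

Both laws of $x_i$ have second moment at most $Cw_i$ about $g_i(o_i)$. The Cauchy–Schwarz inequality, with the bound of squared Hellinger distance by KL, gives $(f_i-g_i(\theta_i^0))^2\le Cw_iD_i$.

Put $\vartheta_i^*=g_i^{-1}(f_i)$. Since $g_i'\ge e^{-B}w_i$ on the relevant range,
$$w_i(\vartheta_i^*-\theta_i^0)^2\le CD_i,\qquad w_i(\vartheta_i-\vartheta_i^*)^2\le C|\hat f_i-f_i| .$$
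Hence $E_0\|\vartheta-\theta^0\|_j^2\le C\log n\le\Lambda/2$ for large $K$. By Markov's inequality and (11), a sample from $P$ gives $\|\vartheta-\theta^0\|_j^2\le\Lambda$ with probability at least $\pi/5$. So one of the $n^2$ references does, except with probability $e^{-n/5}$. Fix it.

*Condition (S) holds for this reference.* An accepted cell has $Q(c)\ge\kappa P(c)/2\ge\tau^2$. For $a\in W_j$ in the support we have $\|\theta(a)-\vartheta\|_j^2\le4\Lambda$, so (9) gives
$$r_c(a)=P_a(c)/P(c)\ge\tfrac12\kappa\,\tau^{2\beta}e^{-4K_\beta\Lambda}.$$
For $z$ as in (S), it follows from (3) and (4) that on $W_j$,
$$\frac{dG_z}{dG}=\frac{\prod_ir_{z_i}}{R(z)}\ge\Gamma^{-1}\big(\tau^{2\beta}e^{-4K_\beta\Lambda}\big)^{\ell+1}.$$

Choose $\beta$ so that $\tau^{2\beta(\ell+1)}=\delta^{1/16}$. This $\beta$ depends only on $\ell$. The quantity $\lambda\Gamma^{-1}e^{-4(\ell+1)K_\beta\Lambda}$ does not depend on $\delta$, so we can require $\delta^{1/16}$ to be smaller than it. Then (12) implies (S).

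Finally, apply Proposition 4. By (11), $P_0(E_1)\le2n^{-3}+e^{-N}$. By (9) with $\beta=1$, we have $P_0(E_2)^2\le Q(E_2)e^{K_1\Lambda}\le n^{-4}$. The tight cells of this run form the required family $\mathcal T_j$, and the claim is proved.

### C.4 Reducing the latent dimension

If $J=d$, we retain $\mathcal T_d$. The sum of $\Delta$ over its cells is at most $N^\ell\xi$.

Suppose $J<d$. Then (12) fails at $J+1$ for some hyperplane $\Pi$. Put $F=\{a:\mathrm{dist}(a,\Pi)\ge\lambda\}$. We show that $F$ has little posterior mass once the first $J$ coordinates are known. Write $x$ for these coordinates.

By (11),
$$E_0[G_x(F\cap W_{J+1});\,\text{box}]\le2\lambda/\pi .$$
Outside $W_{J+1}$ we have $\|\theta-\theta^0\|_J^2\ge\Lambda-4B^2$. Choose one such parameter $\theta^h$ in each piece that meets the complement of $W_{J+1}$. By (1) and (11), on the box,
$$G_x(W_{J+1}^c)\le G_x(W_{J+1}^c)^{1/2}\le\frac2{\sqrt\pi}\sum_h\sqrt{p_{\theta^h}(x)/p_0(x)} .$$
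By (10), the right side has $P_0$-expectation at most $\lambda$ when $K$ is large. Using (3) and $N^\ell/\pi\le n$, we obtain
$$\sum_{c\in\mathcal T_J}P_0(c)\,G_c(F)\le2N^\ell(2\lambda/\pi+\lambda)\le6n^{-4}.$$

Retain the cells of $\mathcal T_J$ with $G_c(F)\le n^{-3}$ and $P(c)\ge n^{-2}/|\mathcal C_J|$. By the last display and (11), they cover $P_0$-mass at least $1-N^{-2}-8/n$. Each of them receives its $n$ samples, except with exponentially small probability.

Given a retained cell $c$, the later coordinates follow the model with prior $G_c$. Move each $a\notin F$ to its orthogonal projection on $\Pi$, and move all of $F$ to one such projection. The resulting model has dimension at most $\ell-1$ and satisfies Assumption 2 with bound $B+1$.

Generating the later coordinates from the moved point changes their joint law with $a$ by at most $n^{-3}+C\lambda$ in total variation. Let $\mathrm{loss}_c$ be the loss of the output of $\mathcal A$ in the model with prior $G_c$. The induction hypothesis and Lemma 6 give $E\,\mathrm{loss}_c\le C\epsilon_1$.

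Take a subfamily attaining $\mathrm{loss}_c$ and form its products $c\times c'$. Write $\Delta_c$ for $\Delta$ in the model with prior $G_c$. By the triangle inequality and (3), applied conditionally on the later coordinates,
$$\Delta(c\times c')\le P(c)\big(\xi+\Delta_c(c')\big).$$
Add these terms, and the mass with prefix in $c$ that these products leave uncovered. The result is at most $P(c)(n\xi+\mathrm{loss}_c)$. We choose $\delta$ so that $n\xi\le\epsilon_1$. The sum over the retained cells then has expectation at most $CN^\ell\epsilon_1=C/(Nk)$.

Take the union of these subfamilies over the at most $k$ heavy pieces. The terms just bounded contribute $C/N$ to its expected loss. By (1), an observation generated from a heavy piece has its prefix in a cell retained for that piece, except with probability $C/N$. The light pieces and the failure events contribute a further $C/N$. The expected loss is therefore at most $C/N$, which proves Theorem 1(b). $\blacksquare$
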